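# Online Label Shift: Fast Dynamic Regret without Convexity or Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unsupervised online label shift, where a black-box classifier is reweighted to follow class proportions that drift with total variation $V_T$ over $T$ rounds. Baby et al. (2023) obtained dynamic regret $\tilde O(T^{2/3}V_T^{1/3}+\sqrt T)$ against reweighting by the true proportions, which is optimal over abstract Lipschitz losses. We show that whenever the Lipschitz loss is an expected loss of the classifier, a learner that can evaluate it on each class achieves $\tilde O(T^{1/3}V_T^{2/3}+1)$. No convexity, calibration, margin condition or knowledge of $V_T$ is needed. A matching lower bound determines the minimax regret up to logarithms, jointly in the horizon, the drift, the number of classes and the conditioning of the confusion matrix. For cross-entropy and the sampled 0-1 loss, we also obtain $\tilde O(T^{1/3}V_T^{2/3}+\sqrt T)$ with no more distributional information than the earlier algorithm uses.

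## 1 Introduction

The class frequencies seen by a deployed classifier change over time, and fresh labels are often unavailable. Under label shift, the distribution of the features within each class stays fixed. The class frequencies can then be estimated from unlabeled data by inverting a confusion matrix (Lipton et al., 2018).

Wu et al. (2021) posed the online version of this problem and bounded static regret. Bai et al. (2022) bounded dynamic regret. Both rely on convex losses. Baby et al. (2023) removed convexity by tracking the label marginal with online regression and plugging the estimate into the classifier. For $K$ classes, a $G$-Lipschitz loss and a confusion matrix with least singular value $\sigma$, their main theorem bounds the expected dynamic regret by

$$\tilde O\left(G\left[\frac{K^{1/6}T^{2/3}V_T^{1/3}}{\sigma^{2/3}}+\frac{\sqrt{KT}}{\sigma}\right]\right).\tag{1}$$

They also prove a lower bound of order $T^{2/3}V_T^{1/3}+\sqrt T$. The faster rates that we know of require curvature, a proper loss or a margin condition (Appendix B).

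Their lower bound, however, uses a loss that jumps when the true marginal crosses $1/2$. The expected loss of a classifier cannot do this, because it is linear in the true marginal. We show that this linearity alone improves the rate. Our contributions are as follows.

- **Fast adaptation.** For every Lipschitz expected loss, we achieve regret
$$\tilde O\left(G\min\left\{\frac{K^{1/3}T^{1/3}V_T^{2/3}}{\sigma^{4/3}}+\frac{K^{2/3}}{\sigma^{2}},\ \ \frac{T^{2/3}V_T^{1/3}}{\sigma^{2/3}}+\frac{\sqrt T}{\sigma}\right\}\right)\tag{2}$$
against the same comparator as in (1) (Theorem 2). Up to logarithms, (2) never exceeds (1). For bounded drift it replaces $T^{2/3}$ by $T^{1/3}$.

- **The minimax rate.** The optimal regret per round is $G$ times the *product* of the $\ell_1$ and $\ell_2$ rates for tracking the marginal. We prove a matching lower bound for all $T$, all drift budgets, all $K\ge6$ and all $\sigma\le1/8$ (Theorem 5).

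- **A separation from plug-in methods.** Every method that ignores the loss can suffer regret $\tilde\Omega(T^{2/3})$ on problems where ours has regret $\tilde O(T^{1/3})$ (Proposition 6). This includes the algorithm of Baby et al. with any regression oracle.

- **Standard losses.** For cross-entropy and the sampled 0-1 loss, one gradient step from the tracked marginal gives the fast rate. The gradient can be learned without labels at an additive cost of order $\sqrt T$ (Theorem 7).

**Notes on technical novelties.** The regret of using $p$ when the truth is $q$ cancels, to first order, the regret of using $q$ when the truth is $p$. A zero-sum game turns this cancellation into a second-order guarantee for all $q$ at once. The optimal dependence on $K$ comes from coupling two trackers with different window lengths. For the lower bound, we construct a well-conditioned confusion matrix that maps a dense direction to a sparse one, and hide a correlation between two time scales by matching moments. The tracker itself uses known methods.

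## 2 Problem Setup

Let $\Delta_K$ be the probability simplex on $[K]$, and let $\mathbf e_y$ denote its vertices. The class-conditional laws $Q(\cdot\mid y)$ are fixed. We are given a classifier $f_0:\mathcal X\to\Delta_K$ and its training marginal $q_0$, which has positive entries. For $p$ in a compact convex set $\mathcal D\subseteq\Delta_K$, the reweighted classifier is

$$f_p(y\mid x)\propto\frac{p(y)}{q_0(y)}f_0(y\mid x),$$

where the normalizer is assumed positive. A typical domain is $\mathcal D_\mu=\{p\in\Delta_K:\min_yp(y)\ge\mu\}$ with $\mu>0$.

Fix a loss $\ell:\Delta_K\times[K]\to[0,\infty]$. Define the *class risks*, assumed finite, and the expected loss by

$$\Lambda_y(p)=E_{x\sim Q(\cdot\mid y)}\,\ell(f_p(x),y),\qquad L(q,p)=\langle q,\Lambda(p)\rangle .$$

Cross-entropy is $\ell(f,y)=-\log f(y)$. The 0-1 loss of a label sampled from $f$ is $\ell(f,y)=1-f(y)$. Write $r(q,p)=L(q,p)-L(q,q)$.

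Nature fixes $q_1,\dots,q_T\in\mathcal D$. In round $t$, the learner uses $x_{1:t-1}$ to choose a distribution $\nu_t$ on $\mathcal D$ and draws $p_t\sim\nu_t$. Nature draws $y_t\sim q_t$ and $x_t\sim Q(\cdot\mid y_t)$ independently of the past. The learner sees only $x_t$ and predicts with $f_{p_t}(x_t)$. The dynamic regret and the drift are

$$R_T=\sum_{t=1}^TE_{p\sim\nu_t}\,r(q_t,p),\qquad V_T=\sum_{t=2}^T\|q_t-q_{t-1}\|_1 .$$

Thus $E[R_T]$ is the quantity bounded in (1). The notation $\tilde O$ hides absolute constants and logarithmic factors.

**Definition 1 (tracking rates).** For a drift budget $V\ge0$ and a noise level $\rho>0$, let

$$\Phi(\rho)=\min\left\{1,\ \max\left\{\left(\frac{\rho^2V}{T}\right)^{1/3},\ \frac{\rho}{\sqrt T}\right\}\right\}.$$

The $\ell_1$ and $\ell_2$ tracking rates are $\varepsilon_1=\Phi(\sqrt K/\sigma)$ and $\varepsilon_2=\Phi(1/\sigma)$, with $\sigma$ as in Assumption 1 below.

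Note that $\Phi(\rho)\le\Phi(c\rho)\le c\,\Phi(\rho)$ for $c\ge1$.

## 3 Unsupervised Adaptation with Lipschitz Losses

Baby et al. (2023) play an estimate $\hat q_t$ and use the bound $r(q_t,\hat q_t)\le G\|q_t-\hat q_t\|_2$. This step can be tight, because $q_t$ need not minimize $L(q_t,\cdot)$ for a black-box classifier.

Our starting point is that, if each class risk is $G$-Lipschitz, then

$$r(q,p)+r(p,q)=\langle q-p,\Lambda(p)-\Lambda(q)\rangle\le G\|q-p\|_1\|q-p\|_2 .\tag{3}$$

Suppose the truth is known to be either $p$ or $q$. By (3), one of these two choices has at most second-order regret whichever is true. Randomization extends this observation from two candidates to all of $\mathcal D$. The proofs for this section are in Appendix C.

### 3.1 Proposed algorithm and performance guarantees

**Assumption 1.** The learner knows $q_0$ and the confusion matrix $C_{ij}=E_{x\sim Q(\cdot\mid j)}f_0(i\mid x)$. Its least singular value $\sigma$ is positive.

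Since $C$ is column-stochastic, $\sigma\le1$. The vector $s_t=C^{-1}f_0(x_t)$ has mean $q_t$.

**Assumption 2.** For every $q\in\Delta_K$, the function $L(q,\cdot)$ is $G$-Lipschitz on $\mathcal D$ in $\|\cdot\|_2$. Equivalently, every $\Lambda_y$ is $G$-Lipschitz.

These are the assumptions of Baby et al., specialized to expected losses. Their lemmas verify the Lipschitz property for every $q$. If it is only assumed for $q\in\mathcal D_\mu$ with $\mu\le1/(2K)$, then Assumption 2 holds with constant $3G$. Indeed, each $\mathbf e_y$ is a linear combination of two points of $\mathcal D_\mu$ whose absolute coefficients sum to at most $3$.

In this section the learner can also evaluate $\Lambda$, and hence knows a valid $G$. Like $C$, the class risks depend only on the offline distribution. Remark 4 treats their estimation, and Section 4 dispenses with them for the standard losses.

We track the marginal by intersecting confidence balls. Let $\bar s_{t,j}=\frac1j\sum_{i=t-j}^{t-1}s_i$. Given a norm and a level $\rho$, set

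$$I_{t,n}=\left\{q\in\mathcal D:\ \|q-\bar s_{t,j}\|\le2\rho/\sqrt j\ \text{ for all }1\le j\le n\right\},\qquad0\le n<t.$$

These sets are nested, and $I_{t,0}=\mathcal D$. The procedure $\texttt{Track}(\|\cdot\|,\rho)$ returns the point of least Euclidean norm in the last nonempty one.

> **Algorithm 1: `TrackAndRandomize`**
>
> **Input:** $f_0,q_0,C,\Lambda,G$, the horizon $T$, and $\delta\in(0,1]$.
>
> Set $\iota=\log(eT^2/\delta)$, $\rho_2=2\sqrt\iota/\sigma$, $\rho_1=\sqrt K\rho_2$ and $\lambda=K^{1/3}$. In round $t$:
>
> 1. For $i=1,2$, compute $\hat q_t^{(i)}=\texttt{Track}(\|\cdot\|_i,\rho_i)$. Write $d_{t,i}(q)=\|q-\hat q_t^{(i)}\|_i$.
> 2. With $\tau_t=\min\{2,6\rho_1/\sqrt t\}$, form the penalty
> $$P_t(q)=G\left[2\tau_td_{t,2}(q)+\min\{2d_{t,2}(q),\lambda d_{t,2}(q)^2\}+\frac{(d_{t,1}(q)-\tau_t)_+^2}{\lambda}\right].$$
> 3. Choose $\nu_t$ such that $E_{p\sim\nu_t}r(q,p)\le P_t(q)$ for every $q\in\mathcal D$.
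> 4. Draw $p_t\sim\nu_t$, predict with $f_{p_t}(x_t)$, and record $s_t$.

**Theorem 2.** *Under Assumptions 1 and 2, Step 3 always has a solution supported on at most $K+1$ points. For every $V\ge V_T$, with probability at least $1-\delta$,*

$$R_T\le1600\,\iota^2\,G\,T\,\varepsilon_1\varepsilon_2 .$$

*With $\delta=1/T$, we have $E[R_T]=O\big(GT\varepsilon_1\varepsilon_2\log^2(eT)\big)$. In particular, (2) holds. The algorithm uses neither $V$ nor $V_T$.*

**Remark 3.** For fixed $G$, $K$ and $\sigma$, the bound on the average regret is the square of the one given by (1). The total regret falls from $\sqrt T$ to polylogarithmic when $V_T=0$, from $T^{2/3}$ to $T^{1/3}$ when $V_T=1$, and from $T^{5/6}$ to $T^{2/3}$ when $V_T=\sqrt T$.

**Remark 4.** Step 3 can be implemented as a linear program on a net of at most $(3T)^K$ points. If the class risks on the net are known to within $\zeta$, the regret bound increases by $4\zeta T+O(G)$. For a loss in $[0,1]$ and $n$ holdout examples per class, Hoeffding's inequality and a union bound give $\zeta=\tilde O(\sqrt{K/n})$. The increase is then $\tilde O(\sqrt K+G)$ when $T=O(\sqrt n)$. Baby et al. invoke the same kind of regime to treat $C$ as known.

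The next result shows that the product $\varepsilon_1\varepsilon_2$ is the right quantity.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. For all $K\ge6$, $0<\sigma\le1/8$, $G>0$, $T\ge1$ and $V\ge0$, there is a problem satisfying Assumptions 1 and 2, with $\mathcal D=\mathcal D_{1/(6K)}$, on which every learner has*

$$\sup_{q_{1:T}:\,V_T\le V}E[R_T]\ge\frac{c_0\,G\,T\,\varepsilon_1\varepsilon_2}{\log K}.$$

*This holds even if the learner knows $V$, the loss and the class-conditional laws.*

In particular, the factor $K^{1/3}\sigma^{-4/3}$ in (2) is optimal up to logarithms. Moreover, the gain over (1) cannot come from a better analysis of the plug-in method.

**Proposition 6.** *Consider any learner whose choices depend only on $f_0,q_0,C,\mathcal D,T$, the covariates and internal randomness. For all large $T$, there is a problem with $K=2$, $\sigma=1/2$, $G=1$ and $V_T\le1$ on which it has $E[R_T]=\Omega(T^{2/3}/\log^{1/3}T)$.*

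## 4 Unsupervised Adaptation with Standard Losses

We now take $\mathcal D=\mathcal D_\mu$ and let $\ell$ be cross-entropy or the sampled 0-1 loss. These are the two losses analyzed by Baby et al. Neither is convex in $p$ in general, but both are smooth. A gradient step can therefore replace the game. The proofs are in Appendix D.

### 4.1 Proposed algorithm and performance guarantees

Let $w(x)\in\Delta_K$ be proportional to $(f_0(y\mid x)/q_0(y))_y$. For $w\in\Delta_K$, put $a=w/\langle p,w\rangle$ and

$$\Gamma_y(p,w)=\begin{cases}a-\mathbf e_y/p(y)&\text{for cross-entropy},\\ p(y)a(y)\,\big(a-\mathbf e_y/p(y)\big)&\text{for the sampled 0-1 loss}.\end{cases}$$

Then $\nabla\Lambda_y(p)=E_{x\sim Q(\cdot\mid y)}\Gamma_y(p,w(x))$. Below, $\nabla L$ denotes the gradient in the second argument.

The only unknown in this formula is the law of $w(x)$ within each class. The second variant below replaces it with exponential weights on a net.

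> **Algorithm 2: `TrackAndStep`**
>
> Set $\beta=3/\mu^2$, and take $\rho_2$ from Algorithm 1 with $\delta=1/T$. In round $t$, compute $\hat q_t=\texttt{Track}(\|\cdot\|_2,\rho_2)$ and play the Euclidean projection
> $$p_t=\Pi_{\mathcal D}(\hat q_t-g_t/\beta).$$
>
> **(a) Known gradient.** Use $g_t=\nabla L(\hat q_t,\hat q_t)$.
>
> **(b) Learned gradient.** Let $\mathcal W\subset\Delta_K$ be an $\ell_1$-net of radius $\mu^3/(6T)$ with $|\mathcal W|\le(18T/\mu^3)^K$. Use
> $$g_t=\sum_y\hat q_t(y)\,E_{w\sim\pi_{t,y}}\Gamma_y(\hat q_t,w),\qquad\pi_{t,y}(w)\propto\exp\Big(\eta\sum_{i<t}z_{i,y}(w)\Big),$$
> where $z_{t,y}(w)=\hat q_t(y)\langle\Gamma_y(\hat q_t,w),p_t-s_t\rangle$ and $\eta=\frac{\mu\sigma}{3}\sqrt{2K\log|\mathcal W|/T}$.

**Theorem 7.** *Under Assumption 1, for either loss, variant (a) satisfies*

$$E[R_T]=\tilde O\left(\frac1{\mu^2}\left[\frac{T^{1/3}V_T^{2/3}}{\sigma^{4/3}}+\frac1{\sigma^2}\right]\right).$$

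*Variant (b) satisfies the same bound plus $\tilde O\big(K\sqrt T/(\mu\sigma)\big)$. It uses no offline information beyond $f_0$, $q_0$ and $C$.*

**Remark 8.** Baby et al. take $G=2\sqrt K/\mu$ for cross-entropy. The additional term for variant (b) is then exactly the order of the second term of (1). The drift term improves from $T^{2/3}V_T^{1/3}$ to $T^{1/3}V_T^{2/3}$.

## 5 Conclusion

For Lipschitz expected losses, the minimax regret of online reweighting is $GT\varepsilon_1\varepsilon_2$ up to logarithms. It is attained without knowing the drift, and it is polynomially smaller than the worst-case regret of plug-in adaptation. We do not know whether the $\sqrt T$ term in Theorem 7(b) is necessary.

## References

- D. Baby, S. Garg, T.-C. Yen, S. Balakrishnan, Z. C. Lipton and Y.-X. Wang. Online label shift: Optimal dynamic regret meets practical algorithms. NeurIPS, 2023.
- D. Baby, Y. Tang, H. D. Nguyen, Y.-X. Wang and R. Pyati. Adaptive estimation and learning under temporal distribution shift. ICML, 2025.
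- D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. NeurIPS, 2019.
- D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.
- Y. Bai, Y.-J. Zhang, P. Zhao, M. Sugiyama and Z.-H. Zhou. Adapting to online label shift with provable guarantees. NeurIPS, 2022.
- O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. Operations Research, 2015.
- Dai et al. Label shift meets online learning: Ensuring consistent adaptation with universal dynamic regret. CVPR, 2025.
- H. Debrunner and P. Flor. Ein Erweiterungssatz für monotone Mengen. Archiv der Mathematik, 1964.
- A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. Mathematical Methods of Statistics, 1997.
- S. Hart. Calibrated forecasts: The minimax proof. arXiv, 2022.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.
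- Z. C. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. ICML, 2018.
- H. Luo, S. Senapati and V. Sharan. Optimal multiclass U-calibration error and beyond. arXiv:2405.19374, 2024.
- A. Mazzetto and E. Upfal. An adaptive algorithm for learning with unknown distribution drift. NeurIPS, 2023.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM Journal on Optimization, 2004.
- F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- Y.-Y. Qian, P. Zhao, Y.-J. Zhang, M. Sugiyama and Z.-H. Zhou. Efficient non-stationary online learning by wavelets with applications to online distribution shift adaptation. ICML, 2024.
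- H. W. J. Reeve. An adaptive transfer learning perspective on classification in non-stationary environments. arXiv:2405.18091, 2024.
- R. Wu, C. Guo, Y. Su and K. Q. Weinberger. Online adaptation to label distribution shift. NeurIPS, 2021.
- Y.-J. Zhang, P. Zhao and M. Sugiyama. Non-stationary online learning for curved losses: Improved dynamic regret via mixability. ICML, 2025.

# Appendix

## A Limitations

Our results concern expected losses. The lower bound of Baby et al. (2023) rules out an extension to arbitrary Lipschitz loss sequences. As in their work, the comparator reweights by the true marginal, and the lower bounds concern learners that choose reweightings. We claim no fast rate against the Bayes classifier.

The nets in Remark 4 and Algorithm 2(b) have size polynomial in $T$ but exponential in $K$. Algorithm 2(a) needs no net. We report no experiments.

## B Related work

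**Online label shift.** The closest work is Baby et al. (2023), whose protocol and comparator we use. Qian et al. (2024) give efficient methods based on wavelets for convex and curved losses. Dai et al. (2025) bound universal dynamic regret through a convex risk estimator. Reeve (2024) competes with the binary Bayes classifier under spatial smoothness, and obtains faster rates under a margin condition.

**Fast rates in online learning.** Dynamic regret of order $T^{1/3}$ is known for exp-concave and mixable losses (Baby and Wang, 2021; Zhang et al., 2025). Luo et al. (2024) obtain logarithmic static regret for Lipschitz *proper* losses. If $\Lambda$ is proper, both terms on the left of (3) are nonnegative, so plug-in regret is already of second order. Theorem 2 requires none of these properties.

**Adaptive tracking.** Intersecting confidence sets is the version of Lepski's method due to Goldenshluger and Nemirovski (1997). Related window rules under drift appear in Mazzetto and Upfal (2023) and Reeve (2024). The rate in Lemma 9 is known in the scalar case (Baby and Wang, 2019; Baby et al., 2025). We prove it in the form needed for two norms.

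**Proof techniques.** Lemma 10 is in the spirit of the monotone extension theorem of Debrunner and Flor (1964) and the minimax proof of calibration (Hart, 2022). Our lower bounds use batching as in Besbes et al. (2015), and Theorem 5 uses moment matching as in Lepski et al. (1999). Lemma 12 uses the three-point inequality familiar from extragradient analyses (Nemirovski, 2004).

## C Omitted proofs from Section 3

We use Theorem 3.5 of Pinelis (1994): a sum of $n$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at least $u$ with probability at most $2\exp(-u^2/(2nb^2))$.

The vectors $s_i-q_i=C^{-1}(f_0(x_i)-Cq_i)$ are independent and centered. They have Euclidean norm at most $\sqrt2/\sigma$, because $f_0(x_i)$ and $Cq_i$ lie in $\Delta_K$. A union bound over at most $T^2/2$ windows shows that the event

$$\mathcal E:\qquad\Big\|\frac1n\sum_{i=t-n}^{t-1}(s_i-q_i)\Big\|_2\le\frac{\rho_2}{\sqrt n}\quad\text{for all }1\le n<t\le T$$

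has probability at least $1-T^2e^{-\iota}\ge1-\delta$. On $\mathcal E$, the same inequalities hold for $\|\cdot\|_1$ with $\rho_1$.

**Lemma 9 (tracking).** *Let $V\ge V_T$ and $i\in\{1,2\}$. On $\mathcal E$,*

$$\sum_{t=1}^Td_{t,i}(q_t)^2\le128\,\iota\,T\,\Phi(\rho_i)^2 .$$

*If also $V\le\rho_i/\sqrt T$, then $d_{t,i}(q_t)\le\min\{2,6\rho_i/\sqrt t\}$ for all $t$.*

*Proof.* We drop the index $i$. Let

$$V_{t,n}=\sum_{j=\max\{2,t-n+1\}}^t\|q_j-q_{j-1}\|_1 .$$

Let $N_t$ be the least $n\in[t-1]$ with $V_{t,n}>\rho/\sqrt n$, and set $N_t=t$ if there is none.

For $j<N_t$, we have $\|q_t-\bar s_{t,j}\|\le V_{t,j}+\rho/\sqrt j\le2\rho/\sqrt j$. So $I_{t,N_t-1}$ contains $q_t$, and by nesting it contains $\hat q_t$. Its diameter is at most $4\rho/\sqrt{N_t-1}$ if $N_t\ge2$, and is always at most $2$. Since $\rho\ge1$,

$$\|\hat q_t-q_t\|^2\le\min\{4,\ 32\rho^2/N_t\}.\tag{4}$$

If $V\le\rho/\sqrt T$, then $N_t=t$ for all $t$, and the second claim follows.

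For the first claim, consider the rounds with $N_t<t$. If such a round has $N_t\le n$, then $V_{t,n}>\rho/\sqrt n$. Since $\sum_tV_{t,n}\le nV$, at most $n^{3/2}V/\rho$ of these rounds have $N_t\le n$. The $j$-th smallest value of $N_t$ among them is therefore at least $(j\rho/V)^{2/3}$. Adding the rounds with $N_t=t$ gives

$$\sum_t\frac1{N_t}\le3T^{1/3}(V/\rho)^{2/3}+1+\log T .$$

By (4), the total squared error is at most $\min\{4T,\ 96\rho^{4/3}V^{2/3}T^{1/3}+32\iota\rho^2\}$. This is at most $128\iota T\Phi(\rho)^2$. ∎

**Lemma 10 (from pairs to all marginals).** *Suppose $P:\mathcal D\to\mathbb R$ satisfies $r(q,p)+r(p,q)\le P(q)+P(p)$ for all $p,q\in\mathcal D$. Then some $\nu$ supported on at most $K+1$ points satisfies $E_{p\sim\nu}r(q,p)\le P(q)$ for all $q\in\mathcal D$.*

*Proof.* Put $A(q,p)=r(q,p)-P(q)$, so that $A(q,p)+A(p,q)\le0$. Fix a finite set $F\subseteq\mathcal D$. If $p$ and $q$ are drawn independently from the same distribution on $F$, symmetry gives $E\,A(q,p)\le0$. Von Neumann's minimax theorem therefore gives a distribution $\nu_F$ on $F$ with $E_{p\sim\nu_F}A(q,p)\le0$ for all $q\in F$.

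The set $\mathcal A=\operatorname{conv}\Lambda(\mathcal D)\subset\mathbb R^K$ is compact. Consider its closed subsets

$$H_q=\{a\in\mathcal A:\langle q,a-\Lambda(q)\rangle\le P(q)\}.$$

The point $E_{\nu_F}\Lambda(p)$ lies in $\bigcap_{q\in F}H_q$. By compactness, some $a$ lies in every $H_q$. Carathéodory's theorem writes $a=E_\nu\Lambda(p)$ with $\nu$ supported on at most $K+1$ points. ∎

**Lemma 11 (the penalty is admissible).** *For all $q,q'\in\mathcal D$, we have $G\|q-q'\|_1\|q-q'\|_2\le P_t(q)+P_t(q')$.*

*Proof.* Write $D=\|q-q'\|_1$, $b=d_{t,2}(q)$ and $h=(d_{t,1}(q)-\tau_t)_+$. Define $b'$ and $h'$ in the same way for $q'$. The triangle inequality and $D\le2$ give $D\le2\tau_t+\min\{2,h+h'\}$. Also,

$$(h+h')b\le\lambda b^2+\frac{(h+h')^2}{4\lambda}\le\lambda b^2+\frac{h^2+h'^2}{2\lambda}.$$

Hence

$$Db\le2\tau_tb+\min\{2b,\lambda b^2\}+\frac{h^2+h'^2}{2\lambda}.$$

Add the corresponding inequality for $Db'$, and use $\|q-q'\|_2\le b+b'$. ∎

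### Proof of Theorem 2

Inequality (3) and Lemmas 10 and 11 show that Step 3 is feasible. Thus $R_T\le\sum_tP_t(q_t)$. Work on $\mathcal E$ and write $E_i=\Phi(\rho_i)$. We bound the three terms of $\sum_tP_t(q_t)/G$ separately.

*First term.* We have $\sum_t\tau_t^2\le\min\{4T,36\iota\rho_1^2\}\le36\iota TE_1^2$. Cauchy–Schwarz and Lemma 9 give

$$\sum_t2\tau_td_{t,2}(q_t)\le136\,\iota TE_1E_2 .$$

*Second term.* Since $\rho_1=\sqrt K\rho_2$, the definition of $\Phi$ gives $\min\{1,\lambda E_2\}\le E_1$. By Lemma 9 and Cauchy–Schwarz, this term sums to at most

$$\min\{2\sqrt{128\iota}\,TE_2,\ 128\iota\lambda TE_2^2\}\le128\,\iota TE_1E_2 .$$

*Third term.* If $V\le\rho_1/\sqrt T$, this term vanishes by the second part of Lemma 9. Otherwise,

$$E_1=\min\{1,\lambda(\rho_2^2V/T)^{1/3}\}\le\lambda E_2 .$$

The term then sums to at most $128\iota TE_1^2/\lambda\le128\,\iota TE_1E_2$.

Altogether, $R_T\le392\,\iota GTE_1E_2$. Since $E_i\le2\sqrt\iota\,\varepsilon_i$, the high-probability bound follows.

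Outside $\mathcal E$, we have $R_T\le\sqrt2GT$. With $\delta=1/T$, this adds at most $\sqrt2G$ to the expectation. That amount is absorbed because $T\varepsilon_1\varepsilon_2\ge1$.

Finally, take $V=V_T$. The second expression in (2) follows from $\varepsilon_1\le1$. For the first, let

$$m=\max\left\{\left(\frac{KV}{\sigma^2T}\right)^{1/3},\ \frac{\sqrt K}{\sigma\sqrt T}\right\}.$$

Then $\varepsilon_1\le m$ and $\varepsilon_2\le m/\lambda$, so $T\varepsilon_1\varepsilon_2\le Tm^2/\lambda$, as required. ∎

### Proof of Remark 4

Take an $\ell_1$-net $F\subseteq\mathcal D$ of radius $1/T$ and size at most $(3T)^K$. By the proof of Lemma 10, the game with payoff $r(q,p)-P_t(q)$ on $F\times F$ has value at most $0$. The estimated payoffs have error at most $2\zeta$. A minimax strategy $\nu$ of the estimated game therefore has true payoff at most $4\zeta$ against each $q\in F$.

The map $q\mapsto E_\nu r(q,p)$ is $(1+\sqrt2)G$-Lipschitz in $\|\cdot\|_1$. Each of the three terms of $P_t$ is $4G$-Lipschitz in that norm. Passing from $F$ to $\mathcal D$ thus costs $O(G/T)$ per round. ∎

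### Proof of Theorem 5

**Step 1: the classifier.** Let $d\ge1$ be the largest integer with $2^{d+2}-2\le K$. Choose disjoint blocks $B_0,\dots,B_d\subseteq[K]$ with $|B_k|=2^{k+1}$. Then $|B_d|>K/4$.

Let $u_k=\mathbf 1_{B_k}/\sqrt{|B_k|}$. Obtain $v_k$ from $u_k$ by changing the sign of half of its nonzero entries. Let $\Pi$ be the coordinate projection onto the classes outside all blocks. With indices modulo $d+1$ and $\alpha=2\sigma\le1/4$, define

$$U=I-\sum_kv_kv_k^\top+\sum_kv_{k+1}v_k^\top,\qquad S=\sum_ku_{k+1}u_k^\top,$$

$$M=\alpha(U+S)+\sum_kb_ku_ku_k^\top+(1-\alpha)\Pi,\qquad b_k=1-\alpha-\alpha\sqrt{|B_{k+1}|/|B_k|}.$$

We have $b_k\ge1-(1+\sqrt2)\alpha\ge\alpha$. The matrices $b_ku_ku_k^\top-\alpha v_kv_k^\top$ and $u_{k+1}u_k^\top+v_{k+1}v_k^\top$ are therefore entrywise nonnegative, and so is $M$. Since $\mathbf 1^\top U=\mathbf 1^\top$, the choice of $b_k$ makes each column of $M$ sum to $1$. Also,

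$$Mv_0=\alpha v_1,\qquad Mv_d=\alpha v_0 .\tag{5}$$

Let $\mathcal X=[K]\cup\{\perp\}$ and $q_0=\mathbf 1/K$. Given $y$, let $x=\perp$ with probability $1/2$, and let $x=j$ with probability $M_{jy}/2$. Set $f_0(j)=\mathbf e_j$ and $f_0(\perp)=q_0$. Then

$$f_p(j)=\mathbf e_j,\qquad f_p(\perp)=p,\qquad C=\tfrac12M+\tfrac1{2K}\mathbf 1\mathbf 1^\top .$$

Let $W$ be the space of vectors that are constant on each block. Both $W$ and $W^\perp$ are invariant under $C$. On $W^\perp$, we have $C=\sigma U$, and $U$ is orthogonal. For $w\in W$, we have $Uw=w$ and $\|Sw\|_2\le\|w\|_2$. Hence $\langle w,Mw\rangle\ge\alpha\|w\|_2^2$, which gives $\|Cw\|_2\ge\sigma\|w\|_2$. So the least singular value of $C$ is exactly $\sigma$.

**Step 2: the marginals.** Let $q^\circ$ be the average of the uniform distributions on $[K]$, $B_0$ and $B_1$. Put $c=1/100$, $\theta_0=c\varepsilon_2$ and $\phi_0=c\varepsilon_1/\sqrt K$. We use the marginals

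$$q(\theta,\phi)=q^\circ+\theta v_0+\phi v_d,\qquad0\le\theta\le\theta_0,\quad|\phi|\le\phi_0 .$$

Every entry of $q^\circ$ is at least $1/(3K)$, with an additional $1/6$ on $B_0$. The entries of $\phi v_d$ have magnitude at most $2c/K$. Thus $q(\theta,\phi)\in\mathcal D_{1/(6K)}$.

Let $m=\lceil\log_2(4K)\rceil$ and $\gamma=\theta_0/m$. For $J\sim\mathrm{Bin}(m,1/2)$, let $\pi_+$ and $\pi_-$ be the laws of $\gamma J$ conditioned on $J$ being even and odd, respectively. Their moments of order $k<m$ agree, because $\sum_j(-1)^j\binom mjj^k=0$.

Set $n=\lceil(\sigma\varepsilon_2)^{-2}\rceil$ and $N=\lceil K\varepsilon_2^2/\varepsilon_1^2\rceil$. From $\varepsilon_2\le\varepsilon_1\le\sqrt K\varepsilon_2$, we get

$$N\le K,\qquad\frac1{\sigma^2\varepsilon_2^2}\le n\le\frac2{\sigma^2\varepsilon_2^2},\qquad\frac K{\sigma^2\varepsilon_1^2}\le Nn\le\frac{4K}{\sigma^2\varepsilon_1^2}.\tag{6}$$

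Divide time into epochs, each consisting of $N$ segments of length $n$. In each epoch, draw an independent uniform sign $\xi$ and set $\phi=\xi\phi_0$. In each segment of that epoch, draw $\theta\sim\pi_\xi$ independently given $\xi$. The marginals $q_t$ are the first $T$ terms of the resulting sequence $q(\theta,\phi)$.

We check the drift budget. If $\varepsilon_2\le1/(\sigma\sqrt T)$, then $n\ge T$ and $\theta$ never changes. Otherwise $\varepsilon_2^3\le V/(\sigma^2T)$, and the changes of $\theta$ contribute at most

$$\sqrt2\,\theta_0T/n\le\sqrt2\,c\,T\sigma^2\varepsilon_2^3\le\sqrt2\,cV .$$

Likewise, either $Nn\ge T$ and $\phi$ never changes, or $\varepsilon_1^3\le KV/(\sigma^2T)$. In the latter case, the changes of $\phi$ contribute at most

$$2\sqrt K\phi_0T/(Nn)\le2c\,T\sigma^2\varepsilon_1^3/K\le2cV .$$

Hence $V_T\le V$ for every realization.

**Step 3: the sign is hard to detect.** By (5), the law of $x$ under $q(\theta,\phi)$ satisfies

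$$\mathsf P_{\theta,\phi}(j)=\mathsf P_{0,0}(j)+\sigma\theta v_1(j)+\sigma\phi v_0(j),\qquad j\in[K].$$

Since $q^\circ\in W$, we have $Mq^\circ\ge(\alpha+b_k)q^\circ\ge q^\circ/2$ on $B_k$. Thus $\mathsf P_{0,0}\ge1/24$ on $B_0$ and $\mathsf P_{0,0}\ge1/48$ on $B_1$. It follows that $\mathsf P_{\theta,\phi}\ge1/48$ on $B_0$.

Consider the observations in one complete epoch, extended beyond $T$ if necessary. Let $\mathbb P_+$, $\mathbb P'$ and $\mathbb P_-$ be their laws under $(\pi_+,\phi_0)$, $(\pi_-,\phi_0)$ and $(\pi_-,-\phi_0)$, respectively.

First compare $\mathbb P_+$ with $\mathbb P'$. The density of $\mathsf P_{\theta,\phi_0}$ relative to $\mathsf P_{0,\phi_0}$ is $1+\theta a$, where $a=\sigma v_1/\mathsf P_{0,0}$ on $B_1$ and $a=0$ elsewhere. Under $\mathsf P_{0,\phi_0}$, the function $a$ has mean zero and second moment $\kappa\le48\sigma^2$. By (6), $n\kappa\theta_0^2\le96c^2\le1/4$.

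Let $F_\pm$ be the two mixture densities of one segment relative to $\mathsf P_{0,\phi_0}^{\otimes n}$, and let $\omega=\pi_+-\pi_-$. Under that reference measure,

$$E(F_+-F_-)^2=\iint(1+\kappa\theta\theta')^n\,d\omega(\theta)\,d\omega(\theta')=\sum_{k\ge m}\binom nk\kappa^k\Big(\int\theta^kd\omega\Big)^2\le\sum_{k\ge m}4^{-k}.$$

So the total variation distance for one segment is at most $2^{-m}$. Summing over segments gives $\mathrm{TV}(\mathbb P_+,\mathbb P')\le N2^{-m}\le1/4$.

Next compare $\mathbb P'$ with $\mathbb P_-$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(\mathsf P_{\theta,\phi_0}\|\mathsf P_{\theta,-\phi_0})\le192\sigma^2\phi_0^2 .$$

By joint convexity and (6), $\mathrm{KL}(\mathbb P'\|\mathbb P_-)\le768c^2$. Pinsker's inequality gives $\mathrm{TV}(\mathbb P',\mathbb P_-)\le1/4$. Therefore

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2 .\tag{7}$$

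**Step 4: the loss.** Let $z=\sqrt{|B_d|}\,v_d\in\{0,\pm1\}^K$, and define

$$h(p)=\frac\gamma\pi\cos\left(\frac{\pi\langle p,v_0\rangle}\gamma\right),\qquad\ell(p,y)=2G\big(\gamma-z(y)h(p)\big)\ge0 .$$

The function $h$ is $1$-Lipschitz. By Step 1, $\Lambda_y(p)$ equals $-Gz(y)h(p)$ plus a term that does not depend on $p$. So Assumption 2 holds.

In a round whose epoch has sign $\xi$, we have $\langle q_t,z\rangle=\sqrt{|B_d|}\,\xi\phi_0$ and $h(q_t)=\xi\gamma/\pi$. Hence

$$r(q_t,p_t)=G\sqrt{|B_d|}\,\phi_0\big(\gamma/\pi-\xi h(p_t)\big).$$

The other epochs are independent of the current one. So (7) and $|h|\le\gamma/\pi$ give $E[\xi h(p_t)]\le\gamma/(2\pi)$. It follows that

$$E\,r(q_t,p_t)\ge G\cdot\frac{\sqrt K}2\cdot\frac{c\varepsilon_1}{\sqrt K}\cdot\frac{c\varepsilon_2}{2\pi m}=\frac{c^2G\varepsilon_1\varepsilon_2}{4\pi m}.$$

Sum over $t$ and use $m=O(\log K)$. Some realization of $q_{1:T}$ has at least this average regret. ∎

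### Proof of Proposition 6

Let $x=\perp$ with probability $1/2$, and let $x=y$ otherwise. Put $f_0(j)=\mathbf e_j$, $f_0(\perp)=q_0=(1/2,1/2)$ and $\mathcal D=\mathcal D_{1/4}$. Then $\sigma=1/2$.

Split the horizon into $J=\lceil(T\log T)^{1/3}\rceil$ segments, each of length at most $2T/J$. Let $\gamma=1/(8J)$, and let $\xi_0,\dots,\xi_{J-1}$ be independent fair bits. On segment $j$, set

$$q_t(1)=\vartheta_j=\tfrac12+(2j+\xi_j)\gamma .$$

This sequence is nondecreasing within $[1/2,3/4]$, so $V_T\le1$. Take $\ell(p,y)=2\min_j|p(1)-\vartheta_j|$. Then $G=1$ is valid, and $r(q_t,p)=\min_j|p(1)-\vartheta_j|$. The learner receives information about the bits only through the covariates.

Given the bits, the log-likelihood ratio for $\xi_j$ is a sum of at most $2T/J$ independent terms. Each has magnitude at most $4\gamma$. By the $\chi^2$ bound on the Kullback–Leibler divergence, each has mean of magnitude at most $3\gamma^2$. The mean of the sum thus has magnitude at most $1$. By Hoeffding's inequality, the sum exceeds $2$ in magnitude with probability at most $2\exp(-J^3/T)\le2/T$.

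So with probability at least $1-2J/T\ge1/2$, both values of every bit have posterior probability at least $1/(1+e^2)\ge1/9$ given $x_{1:T}$. Any $p(1)$ is at distance less than $\gamma/2$ from at most one of the $2J$ possible values of the $\vartheta_j$. On the above event, that value is absent with posterior probability at least $1/9$. Hence

$$E[R_T]\ge T\gamma/36=\Omega(T^{2/3}/\log^{1/3}T).$$

Some fixed choice of the bits attains this bound. ∎

## D Omitted proofs from Section 4

**Lemma 12 (one step).** *Suppose $\nabla L(q,p)$ is $\beta$-Lipschitz on $\mathcal D$ in each argument. For $q,\hat q\in\mathcal D$ and any $g\in\mathbb R^K$, the point $p=\Pi_{\mathcal D}(\hat q-g/\beta)$ satisfies*

$$r(q,p)\le\tfrac{3\beta}2\|q-\hat q\|_2^2+\langle\nabla L(\hat q,\hat q)-g,\ p-q\rangle .$$

*Proof.* All norms are Euclidean. Expanding both $L(q,p)$ and $L(q,q)$ around $\hat q$ gives

$$r(q,p)\le\langle\nabla L(q,\hat q),p-q\rangle+\tfrac\beta2\|p-\hat q\|^2+\tfrac\beta2\|q-\hat q\|^2 .$$

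Lipschitz continuity in the first argument gives

$$\langle\nabla L(q,\hat q)-\nabla L(\hat q,\hat q),p-q\rangle\le\tfrac\beta2\|q-\hat q\|^2+\tfrac\beta2\|p-q\|^2 .$$

The optimality condition for the projection gives

$$\langle g,p-q\rangle\le\beta\langle\hat q-p,p-q\rangle=\tfrac\beta2\big(\|q-\hat q\|^2-\|p-\hat q\|^2-\|p-q\|^2\big).$$

Combining the three inequalities proves the claim. ∎

**Lemma 13 (regularity).** *On $\mathcal D_\mu$, both losses satisfy the hypothesis of Lemma 12 with $\beta=3/\mu^2$. Moreover,*

$$\|\Gamma_y(p,w)\|_2\le\frac{\sqrt2}\mu,\qquad\|\Gamma_y(p,w)-\Gamma_y(p,w')\|_2\le\frac6{\mu^3}\|w-w'\|_1 .$$

*Proof.* Since $\langle p,w\rangle\ge\mu$, the nonnegative vectors $a$ and $\mathbf e_y/p(y)$ have Euclidean norm at most $1/\mu$. Their difference $b=a-\mathbf e_y/p(y)$ therefore has norm at most $\sqrt2/\mu$. As $p(y)a(y)\in[0,1]$, the bound on $\|\Gamma_y\|_2$ follows.

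For cross-entropy, the derivative of $\Gamma_y$ in $p$ is $H=\mathbf e_y\mathbf e_y^\top/p(y)^2-aa^\top$. This is a difference of positive semidefinite matrices of norm at most $1/\mu^2$, so $\|H\|\le1/\mu^2$. For the 0-1 loss, the derivative is $p(y)a(y)(H-bb^\top)$, whose norm is at most $3/\mu^2$. These uniform bounds justify differentiation under the expectation and give Lipschitz continuity in $p$.

For the first argument, $K\le1/\mu$ gives

$$\|\nabla L(q,p)-\nabla L(q',p)\|_2\le\frac{\sqrt{2K}}\mu\|q-q'\|_2\le\beta\|q-q'\|_2 .$$

Finally, let $a'=w'/\langle p,w'\rangle$. Then

$$\|a-a'\|_1\le(\mu^{-1}+\mu^{-2})\|w-w'\|_1\le2\mu^{-2}\|w-w'\|_1 .$$

For either loss, $\Gamma_y$ changes by at most $(1+\sqrt2/\mu)\|a-a'\|_1\le(3/\mu)\|a-a'\|_1$. ∎

### Proof of Theorem 7

Take $V=V_T$. Lemma 9 with $\delta=1/T$ gives $E\sum_t\|\hat q_t-q_t\|_2^2=\tilde O(T\varepsilon_2^2)$. By Lemmas 12 and 13,

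$$E[R_T]\le\tilde O(T\varepsilon_2^2/\mu^2)+E\sum_t\langle\nabla L(\hat q_t,\hat q_t)-g_t,\ p_t-q_t\rangle .\tag{8}$$

For variant (a), the last sum is zero, which proves the first claim.

For variant (b), let $\pi_y^*$ be the law of the point of $\mathcal W$ nearest to $w(x)$ when $x\sim Q(\cdot\mid y)$. Define

$$g_t^*=\sum_y\hat q_t(y)E_{w\sim\pi_y^*}\Gamma_y(\hat q_t,w).$$

By Lemma 13, $\|g_t^*-\nabla L(\hat q_t,\hat q_t)\|_2\le1/T$. Replacing $\nabla L(\hat q_t,\hat q_t)$ by $g_t^*$ in (8) thus costs at most $\sqrt2$.

The vectors $g_t^*$, $g_t$ and $p_t$ are determined by $x_{1:t-1}$, and $E[s_t\mid x_{1:t-1}]=q_t$. Therefore

$$E\sum_t\langle g_t^*-g_t,p_t-q_t\rangle=E\sum_t\langle g_t^*-g_t,p_t-s_t\rangle=E\sum_y\sum_t\langle\pi_y^*-\pi_{t,y},z_{t,y}\rangle .\tag{9}$$

For any sequence of gain vectors and any comparator distribution, exponential weights satisfies (Orabona, 2019)

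$$\sum_t\langle\pi_y^*-\pi_{t,y},z_{t,y}\rangle\le\frac{\log|\mathcal W|}\eta+\frac\eta2\sum_t\|z_{t,y}\|_\infty^2 .$$

Since $\|p_t-s_t\|_2\le2/\sigma$, Lemma 13 gives $\|z_{t,y}\|_\infty\le3\hat q_t(y)/(\mu\sigma)$. Sum over $y$ and use $\sum_y\hat q_t(y)^2\le1$. This bounds (9) by

$$\frac{K\log|\mathcal W|}\eta+\frac{9\eta T}{2\mu^2\sigma^2}=\frac3{\mu\sigma}\sqrt{2KT\log|\mathcal W|}\le\frac{3K}{\mu\sigma}\sqrt{2T\log(18T/\mu^3)} .$$

Substituting into (8) completes the proof. ∎
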